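# The Message-Sum Capacity of the Two-Sender Pure-Loss Bosonic MAC at High Photon Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders, each limited to $N$ photons per mode and sharing no entanglement, are combined on a balanced beam splitter followed by a pure-loss channel of transmissivity $\tau$. The receiver wants only the sum of their messages over a finite field whose size may be optimized. We prove that if $\tau N\ge150$ and $(1-\tau)N\ge150$, the message-sum capacity is exactly $g(\tau N)-\log2$, where $g(x)$ is the entropy of a thermal state with $x$ photons. Nested coset codes on coherent states approach this rate. The converse covers all quantum encodings, including non-Gaussian states entangled across channel uses. For $\tau=1$ the answer changes: squeezed states achieve $g(N)-\frac12\log2$, and no encoding exceeds this by more than $1/(2\sqrt2N)$ nats. A key step is an inequality that bounds the von Neumann entropy after loss from below by a heterodyne entropy.

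## I. Introduction

The information carried by light is limited by the number of photons that reach the receiver. If Alice sends $N$ photons per mode to Bob through a channel of transmissivity $\tau$, the capacity is $g(\tau N)$, where $g(x)=(x+1)\log(x+1)-x\log x$. Coherent states attain it [5]. When two senders share the receiver, coherent states still attain the sum capacity, but Yen and Shapiro [6] showed that squeezing can raise an individual rate. A converse for an optical network must therefore account for nonclassical light.

In this work, the receiver wants the sum of the two messages and nothing else. Körner and Marton [2] and Nazer and Gastpar [3] showed that algebraic codes can deliver a sum more cheaply than its summands. Lattice codes play this role on the classical Gaussian channel [4]. Atif, Padakandla and Pradhan [1] brought these ideas to the classical-quantum multiple access channel (CQ-MAC). They defined its *message-sum capacity* and proved that nested coset codes (NCCs) achieve the rate

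$$\min\{H(V_1),H(V_2)\}-H(V_1\oplus V_2)+\chi, \tag{1}$$

where $V_1,V_2$ are independent inputs in a finite field and $\chi$ is the Holevo information between $V_1\oplus V_2$ and the output. Does (1) give the capacity of the optical MAC, and which states of light should be used in it?

Sohail et al. [8] enlarged the inner bound of [1]. Hayashi and Vázquez-Castro [7] studied the optical channel considered here with binary coherent modulation and compared their rate with a single-user upper bound. For classical MACs, Sen, Lim and Kim [9] proved a converse within the random NCC ensemble, and Khisti, Hern and Narayanan [10] improved the cut-set bound for an erasure channel. We know of no earlier exact message-sum capacity for a bosonic MAC under a photon-number constraint.

We obtain two answers for the symmetric two-sender channel without thermal noise or shared entanglement. In both, the field size is optimized.

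1. If at least 150 photons per mode are received and at least 150 are lost, the capacity is exactly $g(\tau N)-\log2$ (Theorem 1). Thus (1) is tight, and nonclassical light does not help. Decoding both messages yields at most $\frac12g(\tau N)$.
2. If $\tau=1$, the capacity lies between $g(N)-\frac12\log2$ and this value plus $1/(2\sqrt2N)$, for every $N>0$ (Theorem 2). For $N\ge150$, squeezed light gains half a bit over the best code that uses classical light (Corollary 1).

The constant 150 is not optimized. We do not determine the exact capacity outside the range of Theorem 1, or for a fixed field.

Sec. II states the problem and Sec. III outlines the argument. Sec. IV evaluates (1), and Secs. V and VI prove the converses. Two entropy inequalities are proved in the appendices.

## II. Preliminaries and Problem Statement

Logarithms are natural. We write $S$, $H$ and $h$ for von Neumann, Shannon and differential entropy. The thermal state with mean photon number $x$ is $\theta_x$. The pure-loss channel $\mathcal L_\sigma$ mixes each mode with vacuum and keeps the fraction $\sigma$ of its energy. The entropy $S$ is lower semicontinuous, and it is continuous on states of bounded mean photon number [16].

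The symbols $Z,Z_0,Z_1,\ldots$ denote independent $\mathcal{CN}(0,I_n)$ vectors, so $h(Z)=n\log\pi e$. For a random vector $X\in\mathbb C^n$, let $D(X;c)$ be the relative entropy of its law with respect to $\mathcal{CN}(0,cI_n)$. Let $D(X|U;c)$ be its conditional version, averaged over $U$. Then

$$h(X|U)=n\log(\pi c)+\mathbb E|X|^2/c-D(X|U;c). \tag{2}$$

By convexity, refining $U$ cannot decrease $D(X|U;c)$.

Sender $j\in\{1,2\}$ controls an $n$-mode system $A_j$ with annihilation operators $a_j$. The combined beam $B$ has operators $(a_1+a_2)/\sqrt2$. The receiver obtains $Y=\mathcal L_\tau(B)$.

**Definition 1.** A code of block-length $n$ for the $\mathcal F_q$-sum assigns to each $m_j\in\mathcal F_q^l$ an arbitrary state of $A_j$ with mean photon number at most $nN$. The messages $M_1,M_2$ are independent and uniform, and the two systems are prepared in the product of the assigned states. A POVM on $Y$ estimates $F=M_1\oplus M_2$. The rate is $\frac ln\log q$.

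Let $C_q(\tau,N)$ be the supremum of the rates achievable with vanishing error probability. The *message-sum capacity* is $C(\tau,N)=\sup_qC_q(\tau,N)$.

Fixing a finite constellation of single-mode states gives a CQ-MAC, as studied in [1]. Definition 1 allows every constellation, as well as states entangled over the block.

For a code with error probability $P_e$, Fano's inequality and the Holevo bound give

$$(1-P_e)\,l\log q\le I(F;Y)+\log2. \tag{3}$$

Call a code *normalized* if each sender's average state has mean amplitude zero and mean photon number exactly $nN$.

It suffices to prove converses for normalized codes. Indeed, subtracting a sender's mean amplitude lowers its average photon number and changes $Y$ by a fixed unitary. One extra mode, prepared in a state diagonal in the number basis, then restores equality in the average constraint. Our converses use only the average constraint, and the extra mode does not affect asymptotic rates.

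For a normalized code, $B$ has mean photon number $nN$. Hence

$$D\big(\mathcal L_\sigma(B)\,\big\|\,\theta_{\sigma N}^{\otimes n}\big)=ng(\sigma N)-S(\mathcal L_\sigma(B)). \tag{4}$$

## III. The Central Idea

Since $I(F;Y)=S(Y)-S(Y|F)$ and $S(Y)\le ng(\tau N)$, the question is how much entropy must remain in $Y$ once the sum is known.

Adding two independent, identically distributed Gaussian variables raises the entropy by $\frac12\log2$ per real dimension. This is the penalty $H(V_1\oplus V_2)-H(V_1)$ in (1). Coherent states fill a thermal state by modulating both quadratures, so they pay $\log2$. Squeezed states can fill the same thermal state while modulating one quadrature, so they pay $\frac12\log2$. Loss, however, turns a squeezed state into a mixed one.

The lossy converse has three steps.

1. We show that the entropy after loss dominates the excess of a heterodyne entropy over its vacuum value. This makes the problem classical, whatever states are sent.
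2. We bound that excess from below by the information that an estimate of the sum of the amplitudes carries about either amplitude, plus a penalty for the estimation error.
3. We show that an accurate estimate carries about $n\log2$ nats, unless the output is far from thermal. In that case $S(Y)$ is smaller, and by enough to compensate.

Every error term enters linearly and is absorbed by a larger term of the same kind. This is why the bound is exact at a finite photon number.

The lossless converse instead splits the received beam. The splitting ratio is chosen so that the unknown entropies of the senders' states cancel.

## IV. Nested Coset Codes over the Bosonic MAC

We use the following result [1, Lemma 1]. For a CQ-MAC with inputs in $\mathcal F_q$ and finite-dimensional output, and for any independent $V_1,V_2$, the rate (1) is achievable for the $\mathcal F_q$-sum. In that scheme, sender $j$ transmits a $p_{V_j}$-typical word, except on an event already counted as an error. On that event we send vacuum. The scheme therefore meets the photon-number constraint whenever the single-letter mean photon number is below $N$.

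**Proposition 1.** *For $N>0$ and $0<\tau\le1$, with $p$ ranging over primes,*

$$\liminf_{p\to\infty}C_p(\tau,N)\ge g(\tau N)-\log2,\qquad \liminf_{p\to\infty}C_p(1,N)\ge g(N)-\tfrac12\log2.$$

*Proof.* We use two ensembles, each indexed by a vector with law $\mathcal N(0,vI_d)$.

- *Coherent states.* Take $d=2$, $v=N/2$, and let the index be the complex amplitude. The output is the coherent state of amplitude $\sqrt{\tau/2}(\alpha_1+\alpha_2)$.
- *Squeezed states, for $\tau=1$.* Let the vacuum quadrature variance be $\frac12$, and put $\lambda=N+\frac12$. Take the squeezed vacuum with quadrature variances $1/(4\lambda)$ and $\lambda$. Displace its first quadrature, with $d=1$ and $v=\lambda-1/(4\lambda)$. The output is the same squeezed vacuum, displaced by the sum of the indices divided by $\sqrt2$.

In both cases, the average input is $\theta_N$ and the average output is $\theta_{\tau N}$. Each output is pure and depends only on the sum of the indices.

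Condition the index on a large centered cube and round it to the nearest point $\epsilon V_j$ of $\epsilon\mathbb Z^d$. For small $\epsilon$, each coordinate of $\epsilon V_j$ has variance below $v$, so the mean photon number is below $N$. Let $h_0$ be the differential entropy of the conditioned Gaussian. Jensen's inequality on each cell and the maximum-entropy bound give

$$H(V_j)\ge h_0-d\log\epsilon,\qquad H(V_1+V_2)\le\frac d2\log\Big(2\pi e\Big(\frac{2v}{\epsilon^2}+\frac1{12}\Big)\Big).$$

Let $\epsilon\to0$, and then let the cube grow. We obtain $H(V_j)-H(V_1+V_2)\ge-\frac d2\log2-o(1)$. The average output converges to $\theta_{\tau N}$ in trace norm, so $\chi\ge g(\tau N)-o(1)$.

For each fixed constellation, the outputs span a finite-dimensional space. For all large $p$, the sum modulo $p$ determines the integer sum. Apply (1) over $\mathcal F_{p^d}$, whose addition is that of $\mathcal F_p^d$. ∎

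## V. Decoding the Sum over a Lossy Bosonic MAC

Heterodyne detection of $\rho$ has outcome density $\pi^{-n}\langle y|\rho|y\rangle$. Its entropy is at least $n\log\pi e$, by Lieb's theorem [11].

**Definition 2.** A *tap of strength $\sigma$* of a beam is the outcome of splitting off the fraction $\sigma$ of its energy and heterodyning it. Taps of total strength at most one can be taken jointly.

Heterodyne outcomes transform under beam splitters as amplitudes do, and a vacuum port contributes an independent copy of $Z$. Thus a tap has the law of $\sqrt\sigma\,G+\sqrt{1-\sigma}\,Z$, where $G$ is the heterodyne outcome of the whole beam. We need three properties.

**(P1)** Let $T,T'$ be taps of strengths $\sigma,\sigma'$. Then $(\sqrt\sigma\,T+\sqrt{\sigma'}\,T')/\sqrt{\sigma+\sigma'}$ is a tap of strength $\sigma+\sigma'$. The orthogonal combination is $\mathcal{CN}(0,I_n)$ and is independent of this tap, of all other taps, and of the messages.

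**(P2)** Let $\Omega$ consist of functions of the messages and taps of total strength less than one. Given $\Omega$, the remaining light is in some quantum state. Hence a further tap $T$ of strength $\delta$ satisfies

$$\mathbb E[T|\Omega]=\sqrt\delta\,X(\Omega),\qquad \mathbb E|T-\sqrt\delta\,X(\Omega)|^2=n+\delta\,r(\Omega),\qquad h(T|\Omega)\ge n\log\pi e.$$

Here $X(\Omega)$ and the number $r(\Omega)\ge0$ do not depend on $\delta$. Their combination $\mathbb E|X(\Omega)|^2+r(\Omega)$ is the mean photon number of the beam. Refining $\Omega$ cannot increase $r(\Omega)$.

**(P3)** Let $T_\sigma$ be a tap of strength $\sigma$, and put $w(\sigma)=h(T_\sigma|F)-n\log\pi e$. For $0<\eta<\kappa<1$,

$$w(\kappa)-w(\eta)\ge(\kappa-\eta)\,r(F,T_\kappa). \tag{5}$$

To prove (5), let $m(\sigma)=\mathbb E|G-\mathbb E[G|F,T_\sigma]|^2$. The complementary tap, of strength $1-\sigma$, is $(G-\sqrt\sigma\,T_\sigma)/\sqrt{1-\sigma}$. By (P2),

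$$\frac{m(\sigma)}{1-\sigma}=n+(1-\sigma)\,r(F,T_\sigma).$$

Also, $w(\sigma)=I(G;T_\sigma|F)+n\log(1-\sigma)$. The derivative of this mutual information with respect to the signal-to-noise ratio $\sigma/(1-\sigma)$ is $m(\sigma)$ [15]. Therefore

$$w'(\sigma)=\frac{m(\sigma)}{(1-\sigma)^2}-\frac n{1-\sigma}=r(F,T_\sigma).$$

This is nonincreasing in $\sigma$ by (P1) and (P2), and (5) follows.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $\rho$ be an $n$-mode state with finite mean photon number, and let $T_\sigma$ be a tap of $\rho$ with $0<\sigma\le2\min\{\tau,1-\tau\}$. Then*

$$S(\mathcal L_\tau(\rho))\ge h(T_\sigma)-n\log\pi e.$$

**Lemma 2.** *Let $\xi_1,\xi_2\in\mathbb C^n$ be independent and centered, with $\mathbb E|\xi_j|^2\le n$. Put $\xi_+=\xi_1+\xi_2$. Let $U$ be any jointly distributed random variable and $\hat\xi$ a square-integrable function of $U$. Define $\nu$ and $\varepsilon$ by*

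$$\tfrac12\big(\mathbb E|\xi_1|^2+\mathbb E|\xi_2|^2\big)=n(1-\nu),\qquad \mathbb E|\xi_+-\hat\xi|^2=n\varepsilon.$$

*Then*

$$\tfrac12\big(I(\xi_1;U)+I(\xi_2;U)\big)\ge n(\log2-\nu-11\varepsilon)-\tfrac12D(\sqrt{11}\,\xi_++Z;23).$$

**Theorem 1.** *If $\tau N\ge150$ and $(1-\tau)N\ge150$, then*

$$C(\tau,N)=\lim_{p\to\infty}C_p(\tau,N)=g(\tau N)-\log2.$$

*Proof.* By Proposition 1 and (3), it suffices to show that every normalized code satisfies $I(F;Y)\le n(g(\tau N)-\log2)$. Put

$$\Delta=ng(\tau N)-S(Y)\ge0,\qquad \kappa=\frac{200}N,\qquad \eta=\frac{88}N,\qquad \delta=\frac{44}N.$$

The hypotheses give $N\ge300$. Hence $\kappa+\eta=\kappa+2\delta<1$. They also give $\kappa\le2\min\{\tau,1-\tau\}$ and $\delta\le\tau$. The taps below are auxiliary experiments on the transmitted states.

*Classical amplitudes.* Let $W_j$ be a tap of $A_j$ of strength $\kappa$. Set

$$\Lambda_j=(M_j,W_j),\qquad \Lambda=(\Lambda_1,\Lambda_2),\qquad \xi_j=X_j(\Lambda_j)/\sqrt N,$$

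where $X_j$ is the conditional amplitude of $A_j$ in (P2). The $\xi_j$ satisfy the hypotheses of Lemma 2, which defines $\nu$. Each $\Lambda_j$ is independent of $F$.

The sum of equal-strength taps of $A_1$ and $A_2$, divided by $\sqrt2$, is a tap of $B$. For the beam $B$ we therefore have

$$X(\Lambda)=\sqrt{N/2}\;\xi_+,\qquad r(\Lambda)=nN\nu. \tag{6}$$

Both $F$ and the tap $T_\kappa=(W_1+W_2)/\sqrt2$ are functions of $\Lambda$, so $r(F,T_\kappa)\ge nN\nu$. Apply Lemma 1 to the state of $B$ given each value of $F$, and then apply (5):

$$S(Y|F)\ge w(\kappa)\ge w(\eta)+112\,n\nu. \tag{7}$$

*An estimate of the sum.* Let $T$ be a further tap of $B$ of strength $\eta$. Draw $U$ from the conditional law of $\Lambda$ given $(T,F)$, conditionally independently of $\Lambda$. Then $(U,T)$ has the same law as $(\Lambda,T)$, and $F$ is a function of $U$. Let $\hat\xi$ be the value of $\xi_+$ computed from $U$, and define $\varepsilon$ as in Lemma 2.

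By (6), both $T-\sqrt{44}\,\xi_+$ and $T-\sqrt{44}\,\hat\xi$ have second moment $n(1+88\nu)$. By the parallelogram law, their average has second moment $n(1+88\nu-11\varepsilon)$. The Gaussian entropy bound and $\log(1+x)\le x$ give

$$h(T|\Lambda,U)\le n\log\pi e+n(88\nu-11\varepsilon).$$

On the other hand, $h(T|U)=h(T|\Lambda)\ge n\log\pi e$ by (P2). Thus

$$\begin{aligned}
w(\eta)&\ge I(\Lambda;T|F)=I(\Lambda;U|F)+I(\Lambda;T|U)\\
&\ge I(\Lambda;U|F)+n(11\varepsilon-88\nu).
\end{aligned}$$

Since $\Lambda_j$ is independent of $F$,

$$I(\Lambda;U|F)\ge I(\Lambda_j;U|F)=I(\Lambda_j;U,F)\ge I(\xi_j;U).$$

Average over $j$, and use Lemma 2 and (7). The terms in $\varepsilon$ cancel, leaving

$$S(Y|F)\ge n\log2+23\,n\nu-\tfrac12D(\sqrt{11}\,\xi_++Z;23). \tag{8}$$

*Comparison with the thermal output.* In place of $T$, take two further taps $T',T''$ of $B$, each of strength $\delta$. Put $E=T''-\sqrt{22}\,\xi_+$. By (P1), $(T'-T'')/\sqrt2$ is a standard Gaussian vector independent of $\Lambda$. Hence $(T'-E)/\sqrt2$ has the law of $\sqrt{11}\,\xi_++Z$.

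The same linear map sends $\mathcal{CN}(0,45I_n)\otimes\mathcal{CN}(0,I_n)$ to $\mathcal{CN}(0,23I_n)$. Data processing, the chain rule and convexity give

$$D(\sqrt{11}\,\xi_++Z;23)\le D(T';45)+D(E|T',\Lambda;1).$$

The law of $T'$ is obtained from $Y$ by applying $\mathcal L_{\delta/\tau}$ and heterodyning. This procedure sends $\theta_{\tau N}^{\otimes n}$ to $\mathcal{CN}(0,45I_n)$. By (4), the first term is at most $\Delta$.

For the second term, $\mathbb E|E|^2=n(1+44\nu)$ and $h(E|T',\Lambda)\ge n\log\pi e$. By (2), it is at most $44n\nu$.

Substituting in (8) gives $S(Y|F)\ge n\log2-\Delta/2$. Finally,

$$I(F;Y)=ng(\tau N)-\Delta-S(Y|F)\le n\big(g(\tau N)-\log2\big)-\Delta/2.\qquad∎$$

*Remark 1.* The converse uses only that $F$ is a function of the two messages and is independent of each. It therefore applies to the product in any finite group, even one that varies with the block-length. The same is true of the converse in the next section.

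## VI. Decoding the Sum over a Lossless Bosonic MAC

We use the linear form of the conditional entropy power inequality of De Palma and Trevisan [14]. Let $E_1,E_2$ be $n$-mode systems of finite energy, and let $Q$ be a quantum system of finite entropy with $I(E_1;E_2|Q)=0$. If $E$ is the output of a balanced beam splitter acting on $E_1,E_2$, then

$$S(E|Q)\ge\tfrac12S(E_1|Q)+\tfrac12S(E_2|Q). \tag{9}$$

**Theorem 2.** *Let $\eta=2-\sqrt2$. For every $N>0$,*

$$g(N)-\tfrac12\log2\;\le\;C(1,N)\;\le\;g(N)-g(\eta N)+g((1-\eta)N)\;\le\;g(N)-\tfrac12\log2+\frac1{2\sqrt2\,N}.$$

*Proof.* The lower bound is in Proposition 1. For the upper bound, take a normalized code. Decompose each transmitted state into its eigenstates, and let $L_j$ consist of $M_j$ and the eigenstate label. Given $L_j$, the system $A_j$ is pure. Each $L_j$ is independent of $F$.

Split $A_j$ into $A_j'$ and $A_j''$, with energy fractions $\eta$ and $1-\eta$. Combining the corresponding parts of the two senders gives the same splitting $B',B''$ of $B$. By purity, we may define

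$$s_j=S(A_j'|L_j)=S(A_j''|L_j).$$

We bound the two terms of $I(F;B)=I(F;B')+I(F;B''|B')$.

*The first term.* Let $a_0$ denote vacuum modes. Our choice of $\eta$ satisfies $(1-\eta)(1-\eta/2)=\eta/2$. The operators of $B'$ can therefore be written as

$$\sqrt{\eta/2}\;a_1+\sqrt{1-\eta/2}\,\big(\sqrt{1-\eta}\;a_2+\sqrt\eta\;a_0\big).$$

Thus $B'$ can be produced from $A_1$ and $\mathcal L_{1-\eta}(A_2)$. Independence and data processing give

$$I(F;B')\le I(L_2;B'|L_1)\le I(L_2;A_2'')\le ng((1-\eta)N)-s_2.$$

Averaging with the symmetric bound yields

$$I(F;B')\le ng((1-\eta)N)-\tfrac12(s_1+s_2). \tag{10}$$

*The second term.* Data processing in (4) gives

$$S(B''|B')=S(B)-S(B')\le n\big(g(N)-g(\eta N)\big).$$

For fixed $L_1,L_2$, apply (9) with $E_j=A_j''$ and $Q=A_1'A_2'$. Purity gives $S(A_j''|A_j',L_j)=-s_j$, so

$$S(B''|B',F)\ge S(B''|A_1',A_2',L_1,L_2)\ge-\tfrac12(s_1+s_2).$$

Consequently,

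$$I(F;B''|B')\le n\big(g(N)-g(\eta N)\big)+\tfrac12(s_1+s_2). \tag{11}$$

Adding (10) and (11) and using (3) proves the middle inequality.

For the last inequality, put $\phi(x)=g(x)-\log x$. Then $-\phi'(x)=1/x-\log(1+1/x)\le1/(2x^2)$. Since $\eta/(1-\eta)=\sqrt2$,

$$g((1-\eta)N)-g(\eta N)+\tfrac12\log2\le\frac1{2N}\Big(\frac1{1-\eta}-\frac1\eta\Big)=\frac1{2\sqrt2\,N}.\qquad∎$$

Let $C^{\rm cl}$ denote the capacity when all transmitted states are mixtures of coherent states.

**Corollary 1.** *If $0<\tau\le1$ and $\tau N\ge150$, then $C^{\rm cl}(\tau,N)=g(\tau N)-\log2$. In particular, for $N\ge150$,*

$$\tfrac12\log2\le C(1,N)-C^{\rm cl}(1,N)\le\tfrac12\log2+\frac1{2\sqrt2\,N}.$$

*Proof.* Multiplying all coherent amplitudes by $\sqrt{2\tau}$ gives a code with the same outputs for the parameters $(\frac12,2\tau N)$. Theorem 1 applies to these parameters. Achievability follows from Proposition 1, and the last assertion from Theorem 2. ∎

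**Example 1.** Take $\tau=\frac12$ and $N=300$. Decoding both messages yields at most $4.339$ bits per mode. The message-sum capacity is $7.676\ldots$ bits. Now take $\tau=1$ and $N=150$, so that the received energy is unchanged. Classical light still yields $7.676\ldots$ bits, while the unrestricted capacity lies between $8.176$ and $8.180$ bits.

## Appendix A. Entropy after Loss Dominates a Heterodyne Entropy

We prove Lemma 1. The main step is the inequality

$$S(\mathcal L_{1/2}(\rho))\ge h(G)-n\log\pi e, \tag{12}$$

where $G$ is the heterodyne outcome of $\rho$. We gradually exchange retained light for twice as much measured light. The entropy derivatives are of the de Bruijn type used by König and Smith [13].

*Regularity.* It suffices to treat states that are supported, and have full rank, on the space $\mathcal H_m$ of at most $m$ photons. Any finite-energy state is a trace-norm limit of such states with bounded energy. The left side of (12) is continuous along that sequence. The right side is lower semicontinuous by Fatou's lemma, because heterodyne densities converge pointwise and are bounded by $\pi^{-n}$.

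For $s,t>0$ with $s+t<1$, take a tap $T_s$ and retain a separate fraction $t$ as a quantum system $B_t$. Let $\omega(u)$ be the operator-valued density of $(T_s/\sqrt s,B_t)$. For a coherent input $|x\rangle$ it is

$$(s/\pi)^ne^{-s|u-x|^2}\,|\sqrt t\,x\rangle\langle\sqrt t\,x|. \tag{13}$$

Multiplying (13) by $e^{|x|^2}$ and taking Taylor coefficients in $x,\bar x$ gives the map on number-basis matrix units. For our $\rho$, therefore, $e^{s|u|^2}\omega(u)$ is a polynomial in $u,\bar u$ with values in the operators on $\mathcal H_m$.

In this appendix, $a_k$ is the annihilation operator of mode $k$, and $\hat n$ is the total number operator. Keeping only the term with vacuum in the discarded port gives

$$\omega(u)\ge K\rho K^\dagger,\qquad K=(s/\pi)^{n/2}e^{-s|u|^2/2}\,t^{\hat n/2}e^{s\bar u\cdot a}.$$

On $\mathcal H_m$, the operator $e^{s\bar u\cdot a}$ has an inverse that is polynomial in $\bar u$. Hence $\log\omega$ and $e^{-s|u|^2}\omega^{-1}$ grow at most polynomially, locally uniformly in $(s,t)$. This justifies the differentiations and the integration by parts below.

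*The derivatives.* Put $b_k=a_k-\sqrt t\,u_k$. The following identities are checked directly on (13). They extend to $\rho$ by linearity and the same Taylor expansion.

$$\partial_{\bar u_k}\omega=\frac s{\sqrt t}\,b_k\omega,\qquad \partial_s\omega=-\frac1{s^2}\sum_k\partial_{u_k}\partial_{\bar u_k}\omega,$$

$$t\,\partial_t\omega=-\sum_k\Big(a_k\omega a_k^\dagger-\tfrac12\{a_k^\dagger a_k,\omega\}\Big),\qquad \sum_k\int\operatorname{tr}(b_k\omega b_k^\dagger)\,du=\frac{nt}s.$$

Define

$$\Phi(s,t)=-\int\operatorname{tr}(\omega\log\omega)\,du-n\log\frac{\pi e}s=h(T_s)-n\log\pi e+S(B_t|T_s).$$

At each $u$, diagonalize $\omega=\sum_ip_i|i\rangle\langle i|$ and set

$$c_{ij}=\sum_k|\langle i|b_k|j\rangle|^2,\qquad \ell_{ij}=\frac{p_i-p_j}{\log p_i-\log p_j},$$

with $\ell_{ij}=p_i$ when $p_i=p_j$. The operators $a_k$ and $b_k$ have the same off-diagonal entries, so

$$t\,\partial_t\Phi=\int\sum_{i,j}c_{ij}\,p_j\,\frac{p_i-p_j}{\ell_{ij}}\,du.$$

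The derivative of the matrix logarithm divides entry $(i,j)$ by $\ell_{ij}$. Integration by parts therefore gives

$$t\,\partial_s\Phi=\frac{nt}s-\int\sum_{i,j}c_{ij}\frac{p_j^2}{\ell_{ij}}\,du=\int\sum_{i,j}c_{ij}\,p_j\Big(1-\frac{p_j}{\ell_{ij}}\Big)du.$$

The logarithmic mean is at most the arithmetic mean. Thus

$$t(\partial_t\Phi-2\partial_s\Phi)=\int\sum_{i,j}c_{ij}\,p_j\Big(\frac{p_i+p_j}{\ell_{ij}}-2\Big)du\ge0.$$

It follows that $\Phi(s,(1-s)/2)$ is nonincreasing on $0<s<1$.

*The endpoints.* Along this path,

$$h(T_s)-n\log\pi e\le\Phi(s,t)\le s\operatorname{tr}(\rho\hat n)+S(\mathcal L_t(\rho)).$$

The upper bound tends to $S(\mathcal L_{1/2}(\rho))$ as $s\to0$. By Fatou's lemma, the lower bound has limit inferior at least $h(G)-n\log\pi e$ as $s\to1$. This proves (12).

*Other transmissivities.* For $\tau\le\frac12$, apply (12) to $\mathcal L_{2\tau}(\rho)$. This proves the lemma for $\sigma=2\tau$. It follows for smaller $\sigma$ because $h(T_\sigma)$ is nondecreasing, by (P1) and (P2).

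For $\tau>\frac12$, split the beam into $E,E',Q$ with fractions $1-\tau$, $1-\tau$ and $2\tau-1$. Symmetry and weak monotonicity of entropy give

$$S(\mathcal L_\tau(\rho))-S(\mathcal L_{1-\tau}(\rho))=\tfrac12\big(S(Q|E)+S(Q|E')\big)\ge0.$$

The previous case now applies with $1-\tau$. ∎

## Appendix B. Information Carried by an Estimate of a Sum

We prove Lemma 2. Following an idea of Ozarow [12], we introduce a noisy observation that would make a summand and the sum conditionally independent if the inputs were Gaussian. We use two such observations, whose error terms cancel each other.

Put $J=\frac12(I(\xi_1;U)+I(\xi_2;U))$ and $\xi_-=(\xi_1-\xi_2)/2$. For $\beta>0$, let

$$\gamma=1/\beta,\qquad \mu=\beta+\gamma/2,\qquad K_\beta^\pm=\mu\xi_+\pm\gamma\xi_-+Z.$$

Thus $K_\beta^+=(\beta+\gamma)\xi_1+\beta\xi_2+Z$, and $K_\beta^-$ has the two coefficients interchanged. Direct calculation gives

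$$c_\beta:=1+(\beta+\gamma)^2+\beta^2=2(1+\beta^2)(1+\gamma^2/2),\qquad \frac{\mu^2}{1+\gamma^2/2}=\beta^2+\tfrac12.$$

Define the nonnegative quantities

$$\begin{aligned}
\mathsf a(\beta)&=\tfrac12\textstyle\sum_\pm D(K_\beta^\pm;c_\beta),\\
\mathsf b(\beta)&=\tfrac12\textstyle\sum_jD(\beta\xi_j+Z;1+\beta^2),\\
\mathsf d(\beta)&=\tfrac12\textstyle\sum_\pm D(K_\beta^\pm-\mu\hat\xi\,|\,U;1+\gamma^2/2).
\end{aligned}$$

*A bound for each $\beta$.* The chain rule gives

$$\begin{aligned}
I(\xi_1;U)&\ge I(\xi_1;K_\beta^+)-I(\xi_1,\xi_2;K_\beta^+|U)\\
&=h(K_\beta^+)-h(\beta\xi_2+Z)-h(K_\beta^+|U)+h(Z).
\end{aligned}$$

The same holds for $\xi_2$ with $K_\beta^-$. By (2), the averages of the first three entropies satisfy

$$\begin{aligned}
\tfrac12\textstyle\sum_\pm h(K_\beta^\pm)&\ge n\log(\pi e\,c_\beta)-n\nu-\mathsf a(\beta),\\
\tfrac12\textstyle\sum_jh(\beta\xi_j+Z)&\le n\log\big(\pi e(1+\beta^2)\big)-\mathsf b(\beta),\\
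\tfrac12\textstyle\sum_\pm h(K_\beta^\pm|U)&\le n\log\big(\pi e(1+\gamma^2/2)\big)+n(\beta^2+\tfrac12)\varepsilon-\mathsf d(\beta).
\end{aligned}$$

In the last line, the cross terms between $\xi_+-\hat\xi$ and $\xi_-$ cancel over the two signs, and $\mathbb E|\xi_-|^2\le n/2$. Therefore

$$J\ge n\big(\log2-\nu-(\beta^2+\tfrac12)\varepsilon\big)-\mathsf a(\beta)+\mathsf b(\beta)+\mathsf d(\beta). \tag{14}$$

*The choice $\beta=1$.* Here $c_1=6$, and $K_1^+$ has the law of

$$\sqrt{4/5}\,(\sqrt5\,\xi_1+Z_1)+\sqrt{1/5}\,(\sqrt5\,\xi_2+Z_2).$$

For independent $X,X'$, the entropy power inequality in Lieb's form [11] states that

$$h(\sqrt\lambda\,X+\sqrt{1-\lambda}\,X')\ge\lambda h(X)+(1-\lambda)h(X').$$

The second moments of centered vectors combine with the same weights. Using (2) and averaging over the two signs gives

$$\mathsf a(1)\le\mathsf b(\sqrt5). \tag{15}$$

*The choice $\beta=\sqrt5$.* Put

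$$P=\sqrt{11}\,\xi_++Z_0,\qquad R^\pm=\tfrac32(\xi_+-\hat\xi)\pm\xi_-+Z_1,\qquad R^0=\tfrac32(\xi_+-\hat\xi)+Z_2.$$

Then $K_{\sqrt5}^\pm$ has the law of

$$\sqrt{11/20}\;P+(R^\pm-R^0)/\sqrt5+Z_3/\sqrt{20}.$$

If $P,R^\pm,R^0$ are replaced by independent Gaussian vectors of variances $23,\frac32,1$, this combination has variance $66/5=c_{\sqrt5}$. Data processing and the chain rule give

$$D(K_{\sqrt5}^\pm;c_{\sqrt5})\le D(P;23)+D(R^\pm|P;\tfrac32)+D(R^0|P,R^\pm;1).$$

Conditioning also on $(\xi_1,\xi_2,U)$ bounds the last term by $\frac94n\varepsilon$. The middle term is at most

$$D(R^\pm|P,U;\tfrac32)=D(R^\pm|U;\tfrac32)+I(R^\pm;P|U),$$

and

$$I(R^\pm;P|U)\le I(\xi_1,\xi_2;P|U)\le n\log(1+11\varepsilon)\le11n\varepsilon.$$

The average of $D(R^\pm|U;\frac32)$ over the two signs is $\mathsf d(1)$. Hence

$$\mathsf a(\sqrt5)\le D(P;23)+\mathsf d(1)+\tfrac{53}4n\varepsilon. \tag{16}$$

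Add (14) for $\beta=1$ and $\beta=\sqrt5$, apply (15) and (16), and discard the nonnegative terms $\mathsf b(1)$ and $\mathsf d(\sqrt5)$. This yields

$$2J\ge2n(\log2-\nu)-\tfrac{81}4n\varepsilon-D(P;23).$$

Since $81/8<11$, the lemma follows. ∎
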